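# PRESCRIBED APPROXIMATION ORDERS TO A FUNCTION AND ITS DERIVATIVES BY A FEEDFORWARD NEURAL NETWORK

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study approximation on $[0,1]$ by networks with one hidden layer. We construct a monotone $C^\infty$ sigmoid for which three neurons approximate every continuous function arbitrarily well, while the worst-case error of $n$ neurons for a Lipschitz derivative has the exact order $1/(n\log n)$. More generally, for $C^\infty$ activation functions having a point where no derivative vanishes, we show that the approximation exponents of finitely many consecutive derivatives can be any nonincreasing sequence in $[1,\infty]$, and no other. The lower bounds put no restriction on weights, thresholds or coefficients.

AMS Mathematics Subject Classification: 41A25, 41A28, 41A30

*Key words and phrases*: Approximation order, simultaneous approximation, lower bound, feedforward neural network

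## 1. Introduction

The accuracy of a feedforward neural network

$$\sum_{j=1}^n c_j\sigma(w_jx+b_j),\qquad c_j,w_j,b_j\in\mathbb R, \tag{1.1}$$

depends on the number $n$ of neurons and on the activation function $\sigma$. When derivatives are approximated too, there is one complexity problem for each derivative, and one may ask how the answers are related.

Hahm and Hong [4] assumed that $\sigma\in C^\infty$ and that $\sigma^{(m)}(a)\ne0$ for all $m\ge0$. Using networks

$$\sum_{j=0}^n c_j\sigma(jhx+a),\qquad h>0, \tag{1.2}$$

they approximated $f\in C^1[0,1]$ and $f'$ with errors given by the moduli of continuity at $1/\sqrt n$ and $1/\sqrt{n-1}$. They observed numerically that the derivative converged more slowly, and proposed to study higher derivatives.

Polynomials of near-best approximation, as used by Mhaskar [9], replace $1/\sqrt n$ by the Jackson scale $1/n$ for every such $\sigma$. Li, Mao and Xu [6] obtained Jackson orders in Sobolev norms, for a class of analytic activations, without clustering the weights. Maiorov and Meir [7] and Goebbels [2] proved lower bounds, matching up to logarithms, for particular activations such as the logistic function. At the other extreme, Maiorov and Pinkus [8] constructed a smooth sigmoid for which three neurons are dense in $C[0,1]$, and Guliyev and Ismailov [3] needed only two. Li, Yang and Zhang [5] constructed networks of fixed size with arbitrary accuracy in Sobolev norms. We know of no earlier example in which unlimited accuracy for functions is shown to be lost for derivatives.

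In this paper, we show that almost all of it can be lost. We construct a monotone sigmoid, satisfying the hypothesis of [4], for which the networks (1.2) approximate $C^1$ functions at any rate fixed in advance, and three general neurons are dense in $C[0,1]$. For the derivative, however, the optimal scale among all networks (1.1) is $1/(n\log n)$. We also prescribe the scales for any finite number of derivatives, provided that they are at most $1/(n\log n)$, are regular in $n$, and do not improve with the order of the derivative. This determines all possible finite sequences of approximation exponents. The effect is different from the usual loss of smoothness under differentiation, since we assume in each case the same smoothness of the derivative being approximated.

The idea of storing target functions in the activation comes from [8]. Counting sign patterns to obtain lower bounds is due to Warren [12]. The factorization by Wronskians is classical [10], and was used to count zeros in [11]. Our main technical step makes sign counting applicable to sums of $C^\infty$ bumps whose coefficients are unbounded and may nearly cancel.

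## 2. Preliminaries

We fix an integer $r\ge0$. The letters $c,C,C_0,\dots$ denote positive constants depending at most on $r$, and "large" means larger than such a constant. We write $\|\cdot\|$ for the uniform norm on $[0,1]$, $|E|$ for Lebesgue measure, and $\mathcal N_n(\sigma)$ for the set of networks (1.1).

**Definition 2.1.** *A function $\sigma\in C^\infty(\mathbb R)$ is* admissible *if there is $a$ with $\sigma^{(m)}(a)\neq0$ for all $m\ge0$. It is an* admissible sigmoid *if this holds with $a=0$, and $\sigma$ is nondecreasing, equal to $0$ on $(-\infty,-2]$ and equal to $1$ on $[2,\infty)$. We put*

$$\omega_k(f,\delta)=\sup\{|f^{(k)}(x)-f^{(k)}(y)|:|x-y|\le\delta\},$$

$$e_k(n)=\sup_f\inf_{N\in\mathcal N_n(\sigma)}\|f^{(k)}-N^{(k)}\|,\qquad \alpha_k(\sigma)=\liminf_{n\to\infty}\frac{\log(1/e_k(n))}{\log n},$$

*where $f$ runs over the functions in $C^k[0,1]$ with $\omega_k(f,\delta)\le\delta$ for all $\delta>0$.*

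**Lemma 2.2.** *Let $\sigma$ be admissible. Every polynomial of degree at most $n$ is a limit in $C^r[0,1]$ of networks (1.2) with $h\to0$. Moreover, $\alpha_0(\sigma)\ge\dots\ge\alpha_r(\sigma)\ge1$.*

*Proof.* The first assertion follows from

$$h^{-i}\sum_{j=0}^i(-1)^{i-j}\binom ij\sigma(jhx+a)=x^i\int_{[0,1]^i}\sigma^{(i)}\Big(a+hx\sum_l t_l\Big)dt=\sigma^{(i)}(a)x^i+O(h). \tag{2.1}$$

This holds in $C^r[0,1]$ for $h\le1$, with a constant depending only on $i$, $r$ and $\|\sigma\|_{C^{i+r+1}[a,a+i]}$. Jackson's theorem now gives $e_k(n)=O(1/n)$.

If $N\in\mathcal N_n(\sigma)$, then $(N(\cdot+h)-N)/h\in\mathcal N_{2n}(\sigma)$, and its $k$th derivative tends uniformly to $N^{(k+1)}$. Thus $e_k(2n)\le e_{k+1}(n)$. □

Let $B_k$ be the cardinal B-spline of degree $k$, supported on $[0,k+1]$.

**Lemma 2.3.** *Let $k\le r$ and $M\ge1$, and let $f\in C^k(\mathbb R)$ vanish on $(-\infty,0]$. There is $S=\sum_{l\ge1}\gamma_lB_k(Mx-l)$, with $|\gamma_l|\le C\max_{[0,(l+k+1)/M]}|f|$, such that*

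$$\|f^{(i)}-S^{(i)}\|_{L_\infty(\mathbb R)}\le CM^{i-k}\omega_k(f,1/M),\qquad 0\le i\le k.$$

*Proof.* The standard quasi-interpolant [1, Chapter 5] reproduces polynomials of degree $k$. Its $l$th coefficient is linear in $f$ and is bounded by $C\max|f|$ over the support of $B_k(Mx-l)$. Subtracting a Taylor polynomial on each knot interval gives the estimate. The coefficients with $l\le0$ are $O(M^{-k}\omega_k(f,1/M))$, so these terms may be omitted. □

The next lemma is a weak form of Warren's theorem [12]. Zero signs are covered by applying that theorem to the polynomials $P\pm\epsilon$.

**Lemma 2.4.** *Any $m$ real polynomials of degree at most $D\ge1$ in $d$ variables take at most $(CmD)^d$ sign vectors in $\{-1,0,1\}^m$.*

Put $\beta(t)=\exp(-1/(1-t^2))$ for $|t|<1$ and $\beta(t)=0$ otherwise. A *bump* is a function $\beta(wx+b)$ with $w\ne0$. Its *singular points* are the three points where $wx+b\in\{-1,0,1\}$. In the rest of this section $M$ is a large integer and

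$$\kappa=M^{-12},\qquad \Lambda=M^{32}.$$

We first compare the growth rate of a solution of a triangular system with the diagonal entries.

**Lemma 2.5.** *Let $W$ be a compact interval and $W^*$ its closed $\kappa$-neighbourhood in $\mathbb R$. Let $m\le M$, and let $v_k,\rho_k,\lambda_k$, $1\le k\le m$, be smooth real functions on $W^*$. Suppose that no $v_k$ has a zero and that, with $v_{m+1}=0$,*

$$v_k'=\rho_kv_k+v_{k+1},\qquad |\rho_k-\lambda_k|\le M^{27},\qquad |\rho_k'|\le|\lambda_k|+M^{27}.$$

*Let $|\mu|\ge\Lambda/2$. If $\lambda_k,\dots,\lambda_m\ge\mu$ on $W^*$, then $v_k'/v_k\ge\mu-|\mu|M^{-2}$ on $W$. If $\lambda_k,\dots,\lambda_m\le\mu$ on $W^*$, then $v_k'/v_k\le\mu+|\mu|M^{-2}$ on $W$.*

*Proof.* By reflection it suffices to prove the first assertion. Put $s_i=v_i'/v_i$ and $\gamma=|\mu|M^{-3}$. We show by downward induction on $i\ge k$ that $s_i\ge\mu-(m-i+1)\gamma$ at distance at least $(m-i)\kappa/M$ from the right end of $W^*$. This holds for $s_m=\rho_m$.

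Let $i<m$ and $\mu'=\mu-(m-i)\gamma$. On the interval given by the induction hypothesis, $s_{i+1}\ge\mu'$ and $\rho_i\ge\mu'$. Since $v_{i+1}=(s_i-\rho_i)v_i$, the function $g=\mu'-s_i$ satisfies

$$g'=(\rho_i-s_i)(s_{i+1}-s_i)-\rho_i'.$$

Where $g\ge\gamma$, both factors are at least $g$, and

$$|\rho_i'|\le(\rho_i-s_i)+2|\mu|\le(1+2M^3)(\rho_i-s_i)\le\tfrac12g\,(\rho_i-s_i).$$

Hence $g'\ge g^2/2$ there. If $g\ge\gamma$ at a point of the shortened interval, then $g$ becomes infinite within distance $2/\gamma<\kappa/M$ to its right, which is impossible. □

Now let

$$u(x)=\sum_{j=1}^q c_j\beta(w_jx+b_j),\qquad w_j\ne0,\quad q\le M. \tag{2.2}$$

With $t=w_jz+b_j$, put $y_j(z)=\exp(-1/(1-t^2))$ for complex $z$ with $t\ne\pm1$. By induction,

$$\lambda_j:=\frac{y_j'}{y_j}=\frac{-2w_jt}{(1-t^2)^2},\qquad \frac{y_j^{(i)}}{y_j}=\frac{w_j^iP_i(t)}{(1-t^2)^{2i}}, \tag{2.3}$$

where $P_i$ is a fixed polynomial of degree at most $3i$. For a set $A$ of indices write $u_A=\sum_{j\in A}c_jy_j$.

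Let $x_0\in\mathbb R$ have distance at least $1000$ from all singular points. Call $j$ *active* if $|w_jx_0+b_j|<1$. For each sign, let $\mu^\pm$ be the least of the numbers $\Lambda(1+i/M)$, $0\le i\le M$, whose distance from $\pm\lambda_j(x_0\pm3/2)$ is at least $\Lambda/(2M)$ for all active $j$. It exists because $q\le M$. Put

$$A^\pm=\{j\text{ active}:\ \pm\lambda_j(x_0\pm3/2)>\mu^\pm\},$$

and let $J=J(x_0)$ consist of the other active indices. The next lemma shows that the rapidly varying terms, indexed by $A^\pm$, can be neglected.

**Lemma 2.6.** *For each $u$ of the form (2.2) there is a set $Z\subset\mathbb C$ of at most $M^{10}$ points with the following property. Suppose that*

1. *$x_0$ has distance at least $1000$ from all singular points;*
2. *$x_0\pm3/2$ have distance at least $M^{-11}$ from $Z$;*
3. *each of the four intervals $x_0\pm[\frac32,\frac32+\kappa]$, $x_0\pm[\frac32+2\kappa,\frac32+3\kappa]$ contains a point where $|u|\le e^M$.*

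*Then $|u-u_J|\le2e^{-M}$ on $[x_0-1,x_0+1]$. Moreover, $u_J$ is holomorphic and bounded by $\exp(M^{39})$ on $x_0+\Omega$, where*

$$\Omega=\{z:|z-2\mathrm iM|^2<4M^2+4\}.$$

*Proof.* *Step 1. The set $Z$.* Consider an ordered list $A$ of active indices. Delete each $y_j$ that lies in the span of its predecessors, and renumber the rest as $y_1,y_2,\dots$. The function $u_A$ still lies in their span. By (2.3), the Wronskian of $y_1,\dots,y_k$ is $Q_ky_1\cdots y_k$, where $Q_k$ is a nonzero real rational function with numerator and denominator of degree at most $4M^2$. Put $Q_0=1$ and

$$\rho_k=\lambda_k+\frac{Q_k'}{Q_k}-\frac{Q_{k-1}'}{Q_{k-1}},\qquad v_1=u_A,\qquad v_{k+1}=v_k'-\rho_kv_k. \tag{2.4}$$

By the classical factorization [10], $(\frac d{dz}-\rho_k)\cdots(\frac d{dz}-\rho_1)$ annihilates $y_1,\dots,y_k$. So there is a least $m\le M$ with $v_{m+1}\equiv0$. Sums $u_A$ that vanish identically satisfy all the required bounds, and we disregard them.

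The $Q_k$ have at most $8M^3$ zeros and poles in all. These divide the real interval on which all bumps of the list are positive into at most $8M^3+1$ parts. On each part, Rolle's theorem applied to $v_k\exp(-\int\rho_k)$ shows that $v_k$ has at most $m-k$ zeros. We put into $Z$ these real zeros of $v_1,\dots,v_m$ and all zeros and poles of the $Q_k$. This gives at most $CM^5$ points.

We do this for five lists. The sets $A^\pm$ are ordered by decreasing $\pm\lambda_j(x_0\pm3/2)$, with ties broken by index. Their complements in the active set, and $J$, are ordered by index. As $x_0$ varies, the active set and the orderings of the $\lambda_j$ at $x_0\pm3/2$ take at most $CM^2$ values jointly, since the $\lambda_j$ have bounded degree. Each value allows at most $(M+1)^2$ pairs $(A^+,A^-)$. The union over all these lists therefore has at most $CM^9\le M^{10}$ points.

At distance at least $\delta$ from $Z$ we have

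$$|\rho_k-\lambda_k|\le16M^2/\delta,\qquad|\rho_k'-\lambda_k'|\le16M^2/\delta^2. \tag{2.5}$$

*Step 2. Two starting points.* Translate so that $x_0=0$. By (2.3) and condition 1, for active $j$ and $|z|,|z'|\le2$,

$$|\lambda_j'(z)/\lambda_j(z)|\le5/998,\qquad|\lambda_j(z)/\lambda_j(z')-1|\le1/40. \tag{2.6}$$

In particular $A^+$ and $A^-$ are disjoint, and $|\lambda_j|\le3\Lambda$ on $[-2,2]$ for $j\in J$. By condition 2 and (2.5), Lemma 2.5 applies to each list on $W=[\frac32,\frac32+3\kappa]$.

On $W^*$ each active $\lambda_j$ varies by a factor $1+O(\kappa)$. Hence, with $\bar u=u-u_{A^+}$, the choice of $\mu^+$ and Lemma 2.5 give

$$\frac{u_{A^+}'}{u_{A^+}}\ge\mu^++\frac\Lambda{4M},\qquad \frac{\bar u'}{\bar u}\le\mu^+-\frac\Lambda{4M}\quad\text{on }W.$$

So $|u_{A^+}/\bar u|$ changes by a factor greater than $4$ between the two points of $W$ given by condition 3. At one of them, say $\xi^+$, it lies outside $[1/2,2]$. Therefore

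$$|u_{A^+}(\xi^+)|\le2|u(\xi^+)|\le2e^M.$$

This is also true if $u_{A^+}$ or $\bar u$ vanishes identically. By reflection we obtain a corresponding point $\xi^-\in-W$ for $A^-$.

*Step 3. The rapidly varying terms.* From each of $\xi^\pm$ draw a ray into the upper half-plane, making an angle in $[\pi/6,\pi/4]$ with the segment $[\xi^-,\xi^+]$. Choose its direction to differ by at least $cM^{-10}$ from the direction to every point of $Z$. Since $\xi^\pm$ have distance at least $\kappa$ from $Z$, the rays have distance at least $M^{-23}$ from $Z$. They meet and form a path $z(s)$ from $\xi^+$ to $\xi^-$ in $|z|\le2$. With $s$ as arc length, $\operatorname{Re}z'(s)\le-1/\sqrt2$.

For the list $A^+$ put $a_k=\lambda_k(3/2)$, so that $a_1\ge a_2\ge\dots\ge\Lambda$. Lemma 2.5 with $\mu=\pm1.1a_k$ gives $|v_{k+1}(\xi^+)|\le3a_k|v_k(\xi^+)|$. Thus $V_k=4^{k-1}v_k/(a_1\cdots a_{k-1})$ satisfies

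$$|V_k(\xi^+)|\le2(12e)^M,\qquad V_k'=\rho_kV_k+\tfrac14a_kV_{k+1}.$$

By (2.5) and (2.6), $\operatorname{Re}(\rho_kz')\le-a_k/2$ on the path. Consequently the right derivative of $\max_k|V_k(z(s))|$ is at most $-\Lambda/4$ times this maximum. Since $s\ge\xi^+-\operatorname{Re}z(s)$, we get

$$\big|u_{A^+}(z)e^{\Lambda(\xi^+-z)/4}\big|\le2(12e)^M$$

on the path. The same holds on the conjugate path and, by the maximum principle, between the two paths. Hence $|u_{A^+}|\le e^{-M}$ on $[\xi^-,1]$. Likewise $|u_{A^-}|\le e^{-M}$ on $[-1,\xi^+]$. This proves the first assertion and shows that $|u_J(\xi^+)|\le4e^M$.

*Step 4. The remaining terms.* For the list $J$, Lemma 2.5 with $\mu=\pm3\Lambda$ gives $|v_k(\xi^+)|\le4e^M(10\Lambda)^M$. Choose a circle with centre $2\mathrm iM$, with radius between $\sqrt{4M^2+4}$ and $\sqrt{4M^2+9}$, at distance at least $M^{-12}$ from $Z$.

If $z$ is on or inside this circle and $x$ is a singular point, then $|x|\ge1000$ implies $c|x|/M\le|z-x|\le M|x|$. So $u_J$ is holomorphic there, and (2.3) gives $|\lambda_j(z)|\le CM^5\Lambda$ for $j\in J$. Follow the ray from $\xi^+$ to the circle and then go around the circle. This path has length at most $CM$, and $|\rho_k|\le CM^{37}$ on it. Gronwall's inequality for (2.4) gives $|u_J|\le\exp(M^{39})$ on the circle, and hence in $\Omega$. □

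## 3. Main results

We begin with a lower bound for sums of bumps and piecewise polynomials. It allows an exceptional set of small measure.

**Theorem 3.1.** *There are $\eta,c_0\in(0,1)$ and $C_0$, depending only on $r$, with the following property. Let $1\le p\le r+1$, $d\ge1$, $M\ge\max(C_0,C_0d\log M)$ and $q\le\eta M$ be integers. Let $\Theta\subset\mathbb R^{2q}$ be an affine subspace of dimension at most $d$. Then there is a function $g$ with Lipschitz constant $1$ such that*

$$\big|\{x\in[0,1]:|g(x)-U(x)-S(x)|>c_0/M\}\big|>\eta$$

*whenever $U^{(p)}$ has the form (2.2), with $(w_j,b_j)_{j\le q}\in\Theta$ and arbitrary real $c_j$, and $S$ is a piecewise polynomial of degree less than $p$ with at most $\eta M$ breakpoints.*

*Proof.* Replace each function $F$ by $MF(\cdot/M)$, so that the interval becomes $[0,M]$. Put $h_0=1/(4p)$, take $c_0\le2^{-p-2}h_0$, and define

$$g_\varepsilon(x)=\sum_{l=1}^M\varepsilon_l(h_0-|x-l|)_+,\qquad\varepsilon\in\{-1,1\}^M.$$

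Suppose that $|g_\varepsilon-U-S|\le c_0$ outside a set $E$ with $|E|\le\eta M$, and put $u=U^{(p)}$. We show that this is possible for fewer than $2^M$ vectors $\varepsilon$.

For $\tau\in[0,h_0/2]$, call $l$ *good* if $2\le l\le M-3$ and $x_0=l+\tau$ has the following properties:

- It satisfies conditions 1 and 2 of Lemma 2.6.
- It has distance more than $2$ from all breakpoints.
- None of the points $x_0+ih_0$ $(0\le i\le p)$ and $x_0\pm(\frac32+i\kappa/p)$ $(0\le i\le3p)$ lies in $E$.

The average over $\tau$ of the number of other indices is at most $C(1+\eta M)$. So, for small $\eta\le1/200$ and large $M$, there is $\tau$ for which the set $G$ of good indices has at least $0.99M$ elements.

Let $l\in G$. Differences of order $p$ annihilate $S$ near $x_0$, and $|U+S|\le1$ at the listed points. By the mean value theorem for differences, condition 3 of Lemma 2.6 holds, since $(2p/\kappa)^p\le e^M$. Also $g_\varepsilon(x_0)=\varepsilon_l(h_0-\tau)$ and $g_\varepsilon(x_0+ih_0)=0$ for $1\le i\le p$. Hence

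$$(-1)^p\varepsilon_l\int_{[0,h_0]^p}u(x_0+t_1+\dots+t_p)\,dt\ge h_0/4. \tag{3.1}$$

We now express all these integrals through data at the single point $z_*=\tau+\mathrm iM$. Let $\Phi_l$ be a fixed Möbius map of the unit disc onto $\Omega$ with $\Phi_l(0)=-l+\mathrm iM=z_*-x_0$. This point has distance at most $\sqrt2M$ from the centre of $\Omega$, so $|\Phi_l^{-1}(x)|\le1-cM^{-2}$ on $[-1,1]$.

By Lemma 2.6 and Cauchy's estimates, the Taylor polynomial of degree $D=M^{42}$ of $u_J(x_0+\Phi_l(\cdot))$, evaluated at $\Phi_l^{-1}(x)$, differs from $u(x_0+x)$ by at most $3e^{-M}$ on $[-1,1]$. It is a linear combination of the numbers $u_J^{(i)}(z_*)$, $i\le D$, with coefficients depending only on $l$, $M$ and $x$.

Put $t_j=w_jz_*+b_j$, which is not real, and $\zeta_j=c_jy_j(z_*)(1-t_j^2)^{-2D}$. By (2.3),

$$c_jy_j^{(i)}(z_*)=\zeta_jw_j^iP_i(t_j)(1-t_j^2)^{2(D-i)}.$$

Let $\theta\in\mathbb R^{d+1}$ consist of $\tau$ and affine parameters for $\Theta$. It follows from (3.1) that

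$$\varepsilon_lF_l(\theta,\zeta)>0\quad(l\in G),\qquad F_l(\theta,\zeta)=\operatorname{Re}\sum_{j\in J(l+\tau)}\zeta_j\Pi_{lj}(\theta), \tag{3.2}$$

where the $\Pi_{lj}$ are complex polynomials of degree at most $CD$, independent of $\varepsilon$, $U$ and $S$.

The sets $J(l+\tau)$ are determined by the signs of at most $CM^3$ fixed polynomials in $\theta$ of bounded degree. By Lemma 2.4, for each $G$ there are at most $M^{Cd}$ choices of this family of sets.

By (3.2), the system $\varepsilon_lF_l(\theta,\zeta)\ge1$, $l\in G$, is solvable in the $2q$ real unknowns $\operatorname{Re}\zeta_j,\operatorname{Im}\zeta_j$. Keep a maximal independent set of columns and set the other unknowns to zero. The resulting nonempty polyhedron has a vertex, which solves a nonsingular square system $F_l=\varepsilon_l$ of size at most $2q\le M/100$. The number of choices of $G$, of the signs outside $G$, and of the rows, columns and right side of this system is at most

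$$2^{3M/100}\Big(\sum_{i\le M/100}\binom Mi\Big)^2\le2^{M/4}.$$

Fix all these choices. By Cramer's rule, the signs $\varepsilon_l$, $l\in G$, are the signs of fixed polynomials in $\theta$ of degree at most $CMD$. Lemma 2.4 leaves at most $M^{Cd}$ possibilities. The total is at most $2^{M/4}M^{Cd}$, which is less than $2^M$ when $C_0$ is large. □

Next we construct the activation function. For $0\le k\le r$, convolve $\beta$ with $r-k$ copies of the indicator of $[-\frac12,\frac12]$. Rescale the result to an even function $\varphi_k\ge0$ with support $[-1,1]$ and integral $1$. Then $\varphi_k^{(r-k)}$ is a linear combination of at most $r+1$ bumps.

A *spline of degree $k$* will mean a finite sum $\psi(t)=\sum_l\gamma_l(t-t_l)_+^k$ that vanishes for large $t$. We require at least two distinct knots $t_l$, all positive, and allow zero coefficients. Put

$$\tilde\psi=\psi*\delta^{-1}\varphi_k(\cdot/\delta).$$

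We call the intervals $[t_l-\delta,t_l+\delta]$ its *corners*. Off the corners, $\tilde\psi$ is piecewise polynomial of degree at most $k$. Each corner contributes at most $r+1$ bumps to $\tilde\psi^{(r+1)}$, supported in that corner.

Just to the right of $-1$, the function $\varphi_0$ is analytic and is not a polynomial. We can therefore fix $t_*\in(\frac12,1)$ so that

$$\sigma_0(t)=\int_{-\infty}^{t-t_*}\varphi_0(s)\,ds$$

is an admissible sigmoid. It satisfies $\sigma_0'>0$ on $[0,\frac12]$ and $\sigma_0(t)+\sigma_0(2t_*-t)=1$.

A *stage* consists of a nonempty finite family $\Psi$ of splines of one degree $k\le r$, an integer exponent $m\ge2r+2$, and a tolerance $\epsilon\in(0,1)$.

**Theorem 3.2.** *Let $(\Psi_i,m_i,\epsilon_i)$, $i\ge1$, be stages with $m_i\to\infty$. There are smoothing widths $\delta_i\le\epsilon_i$, one for each stage, and numbers $0<h_\psi\le\epsilon_i$ for $\psi\in\Psi_i$, such that*

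$$\sigma(t)=\sigma_0(t)+\sum_i\sum_{\psi\in\Psi_i}h_\psi^{m_i}\tilde\psi(t/h_\psi) \tag{3.3}$$

*is an admissible sigmoid with the following properties. We call the terms of the double sum* blocks.

*(a) The function $\sigma-\sigma_0$ is supported in $[0,\frac12]$ and has $C^{2r+1}$ norm at most $1$. For $\psi\in\Psi_i$ and $h=h_\psi$, there is a polynomial $P_\psi$ of degree at most $m_i$ such that*

$$h^{-m_i}(\sigma-\sigma_0)(hx)-\tilde\psi(x)\qquad\text{and}\qquad h^{-m_i}\sigma_0(hx)-P_\psi(x)$$

*have norm at most $\epsilon_i$ in $C^r[0,m_i+1]$.*

*(b) For each large $n$ there is a function $\sigma_n$, whose $(r+1)$st derivative is a combination of at most $\log n$ bumps, with the following property. Every compact interval $I$ of positive length contains a closed set $E$ with $|E|\le\eta|I|/(2n)$ such that, on $I\setminus E$, the difference $\sigma-\sigma_n$ equals either*

- *a function whose $(r+1)$st derivative is a combination of at most $r+1$ bumps, or*
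- *a single block, none of whose corners meets $I\setminus E$.*

*Proof.* Let $K_0=r+1$, and let $K_i-K_{i-1}$ be $r+1$ times the total number of knots of the members of $\Psi_i$. Put $\theta_i=\eta e^{-K_i}/4$. Choose $\delta_i\le\epsilon_i$ smaller than every knot in $\Psi_i$, and at most $\theta_i/8$ times the least distance between two knots of a member.

Enumerate the blocks stage by stage. Let $[a_\nu,a_\nu']\subset(0,\infty)$ be the convex hull of the corners of the $\nu$th block. The $C^{m_i-1}$ norm of a block tends to zero with $h_\psi$. Thus we can choose the $h_\psi\le\epsilon_i$ successively so small that the following hold.

- The $\nu$th block is supported in $(0,\frac12)$ and has $C^{m_i-1}$ norm at most $2^{-\nu}\min(1,\min_{[0,1/2]}\sigma_0')$.
- All earlier blocks vanish on $[0,(m_i+1)h_\psi]$.
- For each earlier $\chi\in\Psi_j$, the $C^r$ norm of the $\nu$th block is at most $2^{-\nu}\epsilon_jh_\chi^{m_j}$.
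- The second estimate in (a) holds. This is possible by Taylor's formula.
- If the preceding block belongs to stage $j$, then $a_\nu'\le\theta_ja_{\nu-1}/2$.

Since $m_i\to\infty$, the series converges with all derivatives. Its sum vanishes for $t\le0$, so $\sigma$ and $\sigma_0$ have the same derivatives at $0$. Monotonicity and (a) follow from the choices above.

For (b), let $\sigma_n$ consist of $\sigma_0$ and the stages with $K_i\le\log n$. Every other stage has $\theta_i\le\eta/(4n)$. Among the blocks of those stages, take the first one for which $[a_\nu,a_\nu']$ meets $I$, and let $i$ be its stage. If there is none, then $\sigma=\sigma_n$ on $I$.

All later blocks are supported in $[0,a_{\nu+1}']$. If $I$ meets this interval, then $|I|\ge a_\nu/2$, so the intersection has measure at most $\theta_i|I|$. We put it into $E$.

If $I$ meets at most one corner of the $\nu$th block, the first alternative holds. Suppose it meets $s\ge2$ corners, and let $\Delta$ be the least distance between knots of the block. Then $|I|\ge s\Delta/4$, while each corner has length at most $\theta_i\Delta/4$. These corners cover at most $\theta_i|I|$. Adding their intersections with $I$ to $E$ gives the second alternative. □

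We can now prescribe the approximation orders.

**Theorem 3.3.** *Let $L_0,\dots,L_r$ be nondecreasing integer sequences with*

$$L_0(n)\ge L_1(n)\ge\dots\ge L_r(n)\ge\log n\qquad(n\ge2),$$

*and put $M_k(n)=nL_k(n)$. There is an admissible sigmoid such that the following hold for $0\le k\le r$ and all large $n$.*

*(i) For $f\in C^k[0,1]$ and $\epsilon>0$ there is a network $N(x)=\sum_{j=1}^{2n+1}c_j\sigma(w_jx)$, with $0\le w_j\le1$, such that*

$$\|f^{(i)}-N^{(i)}\|\le CM_k(n)^{i-k}\,\omega_k\Big(f,\frac1{M_k(n)}\Big)+\epsilon,\qquad0\le i\le k.$$

*(ii) We have $e_k(n)\ge c/M_k(C_1n)$, where the integer $C_1$ depends only on $r$.*

*In particular, if $L_k(2n)=O(L_k(n))$, then $e_k(n)\asymp1/M_k(n)$.*

*Proof.* For each $k\le r$ and $m\ge2r+2$, put $M=M_k(m)$. Form a stage of degree $k$, exponent $m$ and tolerance $M^{-k-1}$. Its members are the *combs*

$$\sum_{\substack{1\le l\le M\\ l\equiv j\ (\mathrm{mod}\ m)}}\gamma_lB_k(Mt-l),\qquad1\le j\le m, \tag{3.4}$$

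where the $\gamma_l$ are multiples of $M^{-k}$ of modulus at most $C_2M$, with $C_2$ large. Each comb has $L_k(m)$ terms, which we call *teeth*. Order the stages by $m$ and apply Theorem 3.2.

(i) Take $m=n$. Subtract from $f$ its Taylor polynomial of degree $k$ at $0$. If the remainder is zero, Lemma 2.2 applies. Otherwise normalize the remainder, again called $f$, by $\omega_k(f,1/M)=1$. Extend it by zero to the left of $0$, and with constant $k$th derivative to the right of $1$. Then $\|f\|_{C^k[0,2]}\le CM$.

Apply Lemma 2.3, keep the terms with $l\le M$, and round the coefficients to multiples of $M^{-k}$. We obtain a sum $S$ of $n$ combs of one stage such that $|f^{(i)}-S^{(i)}|\le CM^{i-k}$ almost everywhere on $(-\infty,1+1/M]$. All these combs are smoothed by the same kernel $\varphi$, with $\delta\le M^{-k-1}$. From

$$\tilde S-f=(S-f)*\varphi+(f*\varphi-f) \tag{3.5}$$

we get $\|f^{(i)}-\tilde S^{(i)}\|\le CM^{i-k}$ for $i\le k$.

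By Theorem 3.2(a), the sum of the $n$ corresponding neurons $h_\psi^{-n}\sigma(h_\psi x)$ equals $\tilde S$ plus a polynomial of degree at most $n$, up to an error $2nM^{-k-1}\le2M^{-k}$ in $C^r[0,1]$. Undo the normalization. By Lemma 2.2, $n+1$ further neurons remove this polynomial and restore the Taylor polynomial, with error at most $\epsilon$.

(ii) Put $C_1=\lceil2(r+2)/\eta\rceil$ and $p=r+1-k$, and let $N\in\mathcal N_n(\sigma)$. Constant neurons contribute only a constant to $N^{(k)}$. For a neuron $\sigma(wx+b)$ with $w\ne0$, apply Theorem 3.2(b) to $I=\{wx+b:0\le x\le1\}$. In the second alternative, let the block have degree $k'$ and exponent $m$. There are three cases.

- If $k'<k$, the $k$th derivative of the block vanishes on $I\setminus E$.
- If $k'\ge k$ and $m\le C_1n$, that derivative agrees on $I\setminus E$ with a piecewise polynomial of degree less than $p$. It has at most $(r+2)L_{k'}(m)\le(r+2)L_k(C_1n)$ breakpoints.
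- If $k'\ge k$ and $m>C_1n$, each smoothed tooth occupies at most the fraction $(r+2)/m$ of a period. The teeth meeting $I$, except the first and last, therefore cover at most $(r+2)|I|/m\le\eta|I|/(2n)$. Add them to $E$. On the rest, the derivative agrees with such a piecewise polynomial having at most $2(r+2)$ breakpoints.

Summing over the neurons, we have $N^{(k)}=U+S$ outside a subset of $[0,1]$ of measure at most $\eta$. Here $S$ is piecewise polynomial of degree less than $p$, with at most $CnL_k(C_1n)$ breakpoints. After padding with zero terms, $U^{(p)}$ is a combination of a fixed number $q\le n(\log n+r+1)$ of bumps.

The inner parameters of the bumps of $\sigma_n^{(r+1)}(wx+b)$ are fixed affine functions of $(w,b)$. Each neuron contributes at most $r+1$ other bumps. So the inner parameters lie in an affine subspace, independent of $N$, of dimension at most $d=2(r+2)n$.

Take $M=C_3nL_k(C_1n)$ with a large integer $C_3$. Since $M\ge C_3n\log n$, all hypotheses of Theorem 3.1 hold for large $n$. Any $f$ with $f^{(k)}=g$ now gives $e_k(n)\ge c_0/M$. □

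The first case in the proof of (ii) uses no property of the block except its degree. Thus arbitrary stages of degree less than $k$ may be added without affecting the lower bound for $e_k$. This gives the following separation.

**Theorem 3.4.** *Let $r\ge1$, and let $(\epsilon_n)$ be any positive sequence. There is an admissible sigmoid with the following properties.*

*(i) $\mathcal N_3(\sigma)$ is dense in $C^{r-1}[0,1]$.*

*(ii) For all large $n$ and all $f\in C^r[0,1]$, there is a network $N$ of the form (1.2), with $a=0$, such that*

$$\|f-N\|_{C^{r-1}[0,1]}\le\epsilon_n\|f\|_{C^r[0,1]}.$$

*(iii) Theorem 3.3(i) holds for $k=r$ with $M_r(n)=n\lceil\log n\rceil$, and for all large $n$,*

$$\frac c{n\log n}\le e_r(n)\le\frac C{n\log n}.$$

*Proof.* Use the stages (3.4) for $k=r$ and $L_r(n)=\lceil\log n\rceil$. For every $n\ge2r+3$, add a stage of degree $r-1$ and exponent $n-1$, described below. The proof of Theorem 3.3 then gives (iii).

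Let $\mathcal D$ be the set of $C^\infty$ functions vanishing near $(-\infty,0]$. The functions $P+F$, with $P$ a polynomial of degree less than $r$ and $F\in\mathcal D$, are dense in $C^{r-1}[0,1]$. By compactness, finitely many of them form an $\epsilon_n/2$-net, in that norm, for the unit ball of $C^r[0,1]$. For each such $F$ there is $g\in\mathcal D$ with

$$\sum_{j=0}^n(-1)^{n-j}\binom njg(jx)=F(x). \tag{3.6}$$

Indeed, (3.6) expresses $g(t)$ through $F(t/n)$ and the values $g(jt/n)$ with $j<n$. Since $F$ vanishes near $0$, iteration gives a locally finite sum.

By Lemma 2.3, applied after cutting off $g$ beyond $n+1$, and by (3.5), there is a spline $\psi$ of degree $r-1$ such that $\tilde\psi$ is as close as we wish to $g$ in $C^{r-1}[0,n]$, for all sufficiently small smoothing widths. Put these finitely many splines into the new stage.

An $n$th difference annihilates polynomials of degree $n-1$. So Theorem 3.2(a) and (3.6) show that

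$$h^{1-n}\sum_{j=0}^n(-1)^{n-j}\binom nj\sigma(jhx),\qquad h=h_\psi,$$

is within $\epsilon_n/4$ of $F$ in $C^{r-1}[0,1]$, if the spline error and the tolerance of the stage are small enough.

By (2.1), the same neurons also approximate $P$ within $\epsilon_n/4$ when the tolerance is small enough. This tolerance can be fixed before $\sigma$ is constructed, because $\sigma^{(i)}(0)=\sigma_0^{(i)}(0)$ and $\|\sigma-\sigma_0\|_{C^{2r+1}}\le1$. Adding the two networks proves (ii).

For (i), choose $g_n\in\mathcal D$ whose restrictions form a dense sequence in $C^{r-1}[1,2]$. Put one more spline $\psi$ into the $n$th new stage, and decrease its tolerance below $1/n$, so that $\|\tilde\psi-g_n\|_{C^{r-1}[1,2]}\le1/n$. The symmetry of $\sigma_0$ gives

$$(\sigma-\sigma_0)(t)=\sigma(t)+\sigma(2t_*-t)-\sigma(2),\qquad0\le t\le\tfrac12.$$

Hence $h_\psi^{1-n}(\sigma-\sigma_0)(h_\psi(1+x))$ belongs to $\mathcal N_3(\sigma)$. By Theorem 3.2(a), it is within $2/n$ of $g_n(1+x)$ in $C^{r-1}[0,1]$. □

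**Corollary 3.5.** *A sequence $(\alpha_0,\dots,\alpha_r)$ equals $(\alpha_0(\sigma),\dots,\alpha_r(\sigma))$ for some admissible $\sigma$ if and only if*

$$\infty\ge\alpha_0\ge\alpha_1\ge\dots\ge\alpha_r\ge1.$$

*In that case $\sigma$ can be taken to be an admissible sigmoid.*

*Proof.* Necessity is Lemma 2.2. For sufficiency, apply Theorem 3.3 with $L_k(n)=\lceil n^{\alpha_k-1}\log n\rceil$ when $\alpha_k<\infty$. When $\alpha_k=\infty$, let $L_k(n)$ be the maximum of $2^n$ and these sequences. □

## 4. Examples

We return to the setting of [4], where $r=1$. Taking $L_0(n)=n^2$ and $L_1(n)=n$ in Theorem 3.3 gives one sigmoid with $e_0(n)\asymp n^{-3}$ and $e_1(n)\asymp n^{-2}$. Thus the same Lipschitz class is approximated with order $n^{-3}$ by networks and with order $n^{-2}$ by their derivatives. By Lemma 2.2, no admissible activation has these orders interchanged.

Next take $\epsilon_n=2^{-n}$ in Theorem 3.4. For large $n$, the networks (1.2) approximate every $f\in C^1[0,1]$ uniformly within $2^{-n}\|f\|_{C^1}$. For the same activation, the estimate

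$$\inf_{N\in\mathcal N_n(\sigma)}\|f'-N'\|\le C\,\omega_1(f,\delta_n)\qquad\text{for all }f\in C^1[0,1]$$

holds for large $n$ with $\delta_n=1/(n\log n)$, and fails for every $\delta_n=o(1/(n\log n))$.

Our activation functions are specially constructed and are not analytic, and we give no bound on the coefficients in the upper estimates. The lower estimates are worst-case statements, in which the target may depend on $n$. We have not determined which scales between $1/n$ and $1/(n\log n)$ can be prescribed, or whether one activation function can realize prescribed orders for infinitely many derivatives.

## References

1. R. A. DeVore and G. G. Lorentz, *Constructive Approximation*, Springer, (1993).
2. S. Goebbels, *On Sharpness of Error Bounds for Univariate Approximation by Single Hidden Layer Feedforward Neural Networks*, Results in Mathematics 75(2020); arXiv:1811.05199.
3. N. J. Guliyev and V. E. Ismailov, *On the Approximation by Single Hidden Layer Feedforward Neural Networks with Fixed Weights*, Neural Networks 98(2018), 296-304.
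4. N. Hahm and B. I. Hong, *Approximation Order to a Function in $C^1[0,1]$ and Its Derivative by a Feedforward Neural Network*, J. Appl. Math. & Informatics 27(2009), 139-147.
5. B. Li, H. Yang and S. Zhang, *Sobolev Approximation by Fixed-Size Neural Networks with Arbitrary Accuracy*, arXiv:2606.16975, (2026).
6. J. Li, T. Mao and J. Xu, *Sharp Sobolev Approximation on General Domains by Linearized Shallow Networks with Analytic Activations*, arXiv:2608.18520, (2026).
7. V. Maiorov and R. Meir, *On the Near Optimality of the Stochastic Approximation of Smooth Functions by Neural Networks*, Advances in Computational Mathematics 13(2000), 79-103.
8. V. Maiorov and A. Pinkus, *Lower Bounds for Approximation by MLP Neural Networks*, Neurocomputing 25(1999), 81-91.
9. H. N. Mhaskar, *Neural Networks for Optimal Approximation of Smooth and Analytic Functions*, Neural Computation 8(1996), 164-177.
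10. G. Pólya, *On the Mean-Value Theorem Corresponding to a Given Linear Homogeneous Differential Equation*, Trans. Amer. Math. Soc. 24(1922), 312-324.
11. M. Voorhoeve and A. J. van der Poorten, *Wronskian Determinants and the Zeros of Certain Functions*, Indagationes Mathematicae 37(1975), 417-424.
12. H. E. Warren, *Lower Bounds for Approximation by Nonlinear Manifolds*, Trans. Amer. Math. Soc. 133(1968), 167-178.
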